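# The Convexity Margin of Differentially Private Distributed Least-Squares Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much strong convexity is needed when $n$ agents privatize the $m\times m$ Hessians of a least-squares problem. Privacy means $(\epsilon,\delta)$-differential privacy under a change of one entry by at most $\mu$, against a computationally unbounded eavesdropper who reads every message. Let $v$ be the least variance of a private scalar noise. First, let $n,m\to\infty$ at any relative rate, with the privacy budget fixed. For additive noises that are independent across agents and whose sum has a negligible average eigenvalue, convexity with high probability has the sharp threshold $2\sqrt{nmv}$. Over all interactive protocols, the minimax mean-square error of the global Hessian in spectral norm is $(4+o(1))nmv$. Second, let $\epsilon\le1$ and $\delta<\epsilon^2/4$. For all $n$ and $m$, the least margin at which zero-mean additive noise can preserve convexity with probability one has order $n\mu(\sqrt m+\ln(1/\delta))/\epsilon$. The margin of order $\sqrt n\,m$ assumed for the gradient-tracking solver of Liu, Wang, Guo, Wu and Su is therefore too large by a factor of order $\sqrt m$ for a high-probability guarantee. In large networks it is too small for the almost-sure guarantee claimed there.

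## I. Introduction

In distributed least-squares optimization, a network minimizes a sum of quadratic costs whose coefficients are sensitive. A convenient route to differential privacy [2] is to perturb each cost once and then run a standard solver [1], [3]. The privacy loss is then independent of the number of iterations. However, noise in the Hessian can make the problem unbounded below. We call the strong convexity needed to prevent this the *convexity margin*.

The first solver of Liu et al. [1] is designed around this issue. It adds independent Laplacian noise, truncated at a level $\bar\gamma$, to every Hessian entry, and it assumes a margin larger than $\sqrt n\,m\bar\gamma$. Remark 1 of [1] observes that this restricts the attainable privacy budgets. It leaves open whether the restriction is due to the analysis, the scalar law, the independence of the entries, or the absence of interaction.

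Earlier work answers neighboring questions. Optimal scalar noise is studied in [4], [5], and sharp constants for Euclidean error in high dimension are obtained in [6], [7]. For matrices held by a trusted curator, spectral error bounds that are not sharp in the constant appear in [8], [9]. Positive definiteness is enforced through Wishart noise or ridge terms in [10], [11]. For scalar sums computed by public discussion, an error of order $\sqrt n$ is unavoidable [12], [13]. These results do not locate the convexity margin, which depends on an extreme eigenvalue. For example, the exact variance of every entry certifies a spectral error of only about $\sqrt{nmv}$, half of what independent entries produce.

We close this gap and prove three results.

1. In a large network, the centered spectrum of any sum of independent private noises asymptotically dominates a semicircle law on every convex test function. This gives the threshold $2\sqrt{nmv}$, however each agent correlates its own entries (Theorem 1).
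2. As $n,m\to\infty$, no interactive protocol with public messages improves the constant $2$ for the spectral error (Theorem 2).
3. An almost-sure guarantee costs a factor $n$ instead of $\sqrt n$. We find its exact order for $\epsilon\le 1$ and $\delta<\epsilon^2/4$ (Theorem 3). This shows that the convexity step in [1, Theorem 1] cannot be repaired in large networks by changing the zero-mean noise.

To our knowledge, Theorem 2 is the first sharp constant for spectral error over all such protocols. The proofs use several known tools:

- conditional independence of the inputs given the transcript [12]–[14];
- Lindeberg replacement for matrices [15], [16];
- averaging over a symmetry group, as is customary in Banach space theory;
- Sidorenko's inequality for trees [17].

The step that connects them is that privacy bounds the linear prediction error of each entry, and a sign average converts these prediction errors into variances of *independent* entries.

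Section II formulates the problem. Sections III and IV treat high-probability and almost-sure guarantees. Section V applies them to [1], and Section VI concludes. The proofs are in the Appendix.

**Notation.** $\mathbb S^m$ is the space of real symmetric $m\times m$ matrices, and $\|\cdot\|$ is the spectral norm. We write
$$\tau(X)=\tfrac1m\operatorname{tr}X,\qquad X^\circ=X-\tau(X)I,\qquad |X|_p=\tau(|X|^p)^{1/p}.$$
A *position* is a pair $e=(p,q)$ with $p\le q$. A symmetric matrix is identified with its vector of entries $(X_e)$, and covariances refer to this vector. $\Pi_e$ is the orthogonal projection onto coordinate $e$. The semicircle law on $[-2,2]$ is $\rho_{\rm sc}$.

## II. Problem Statement

Agent $i\in\{1,\dots,n\}$ holds the cost $\frac12x^\top A_ix+B_i^\top x$ with $A_i\in\mathbb S^m$. Put $A=\sum_iA_i$ and $B=\sum_iB_i$. If $A\succeq\lambda I$ with $\lambda>0$, the solution is $x^*=-A^{-1}B$. Our lower bounds concern the Hessians, so the $B_i$ may be regarded as fixed. As in [1], two inputs are *adjacent* if they differ at one position of one agent, by at most $\mu$. Throughout, $\epsilon,\mu>0$ and $\delta\in(0,1)$.

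**Definition 1 (Private protocol).** The agents have independent private randomness and may use public randomness. They send finitely or countably many messages with values in standard Borel spaces. Each message is a measurable function of the sender's input and randomness, the public randomness, and the earlier messages. The *transcript* $T$ consists of the public randomness and all messages. The protocol is *private* if
$$\mathbb P_{\mathbf A}(T\in E)\le e^\epsilon\,\mathbb P_{\mathbf A'}(T\in E)+\delta$$
for all adjacent inputs $\mathbf A,\mathbf A'$ and all events $E$. Its output $\hat A\in\mathbb S^m$ is a function of $T$, and its error is $\Omega=\hat A-A$.

The communication graph is arbitrary. Worst cases are taken over all positive definite $A_1,\dots,A_n$, while our constructions work for all symmetric inputs.

**Definition 2 (Independent perturbation).** Agent $i$ publishes $A_i+W_i$, where the $W_i$ are independent and their laws do not depend on the inputs. The output is the sum, so that $\Omega=\sum_iW_i$. A sequence of such perturbations is *ridge-free* if $\tau(\Omega)/\sqrt{nm}\to0$ in probability.

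The $W_i$ may have different laws, dependent entries and no finite moments. Some restriction such as ridge-freeness or zero mean is needed when discussing convexity, because adding a large multiple of $I$ makes any quadratic convex. Centered noises whose diagonal variances are uniformly $o(m)$ are ridge-free.

**Definition 3 (Scalar benchmark).** A real random variable $Z$ is *$(\epsilon,\delta)$-admissible* if
$$\mathbb P(Z+t\in E)\le e^\epsilon\,\mathbb P(Z\in E)+\delta\qquad\text{for all }|t|\le\mu\text{ and Borel }E.$$
Let $v=v(\epsilon,\delta)$ be the infimum of the variances of such variables.

Laplacian noise gives $v\le2\mu^2/\epsilon^2$. Applying the definition to a set and to its complement gives
$$d_{\rm TV}(Z,Z+\mu)\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}<1.\tag{1}$$
The same number bounds the probability of every interval $(x-\mu,x]$, so $v>0$.

## III. Convexity with High Probability

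In this section $(\epsilon,\delta,\mu)$ is fixed, and $n,m\to\infty$ at an arbitrary relative rate. We begin with the architecture used in [1].

**Theorem 1.** Fix $\eta\in(0,1)$.

i) **(Spectrum)** For every sequence of private independent perturbations and every convex $f:\mathbb R\to\mathbb R$, with probability tending to one,
$$\tau\Big(f\big(\Omega^\circ/\sqrt{nmv}\big)\Big)\ge\int f\,d\rho_{\rm sc}-\eta .$$

ii) **(Loss of convexity)** For every such sequence, with probability tending to one,
$$\lambda_{\min}(\Omega)<\tau(\Omega)-(2-\eta)\sqrt{nmv}.$$
If the sequence is ridge-free and $\lambda\le(2-\eta)\sqrt{nmv}$, then $\lambda I+\Omega$ has a negative eigenvalue with probability tending to one.

iii) **(Attainability)** There is a bounded symmetric admissible law such that i.i.d. entries with this law form a private, ridge-free perturbation with $\|\Omega\|\le(2+\eta)\sqrt{nmv}$ with probability tending to one. It also satisfies $\mathbb E\|\Omega\|^2\le(2+\eta)^2nmv$ for all large $m$.

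**Remark 1.** Statement ii) also quantifies regularization. If $A=\lambda I$ lies below the threshold, convexity requires $\tau(\Omega)$ to make up essentially the whole deficit $2\sqrt{nmv}-\lambda$.

A general protocol can do more. It can use data-dependent noise, choose publicly which entries to protect less, and process the result nonlinearly. None of this lowers the leading term of the spectral error.

**Theorem 2.** With the infimum taken over all private protocols,
$$\inf\ \sup_{A_1,\dots,A_n}\ \mathbb E\|\hat A-A\|^2=(4+o(1))\,nmv.$$
Moreover, for each $\eta\in(0,1)$ there is $c=c(\eta,\epsilon,\delta)>0$ with the following property. For all large $n$ and $m$, every private protocol has an input on which
$$\mathbb P\big(\|\hat A-A\|>(2-\eta)\sqrt{nmv}\big)\ge c.$$

**Remark 2.** The analysis in [1] obtains convexity from the certificate $\|\Omega\|\le d\lambda$ with $d<1$. By Theorem 2, no private protocol provides this certificate with high probability on all inputs unless $d\lambda\ge(2-o(1))\sqrt{nmv}$. The second solver of [1] relies on encryption, so it lies outside Definition 1.

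## IV. Convexity with Probability One

A high-probability guarantee does not bound the mean-square error of $-\hat A^{-1}\hat B$, since rare nearly singular matrices can dominate that error. This motivates guarantees that hold surely. The following perturbation truncates the spectral norm of the noise instead of its entries. Here $C_0$ is the universal constant from (8) in the Appendix.

> **Algorithm 1: Spectrally trimmed Laplacian perturbation**
>
> **Input:** Data $A_i$, privacy budget $(\epsilon,\delta,\mu)$.
>
> 1. Agent $i$ draws $V_i\in\mathbb S^m$ with i.i.d. Laplacian entries of scale $\mu/\epsilon$.
> 2. It sets $W_i=V_i$ if $\|V_i\|\le C_0\frac\mu\epsilon\big(\sqrt m+\ln\frac4\delta\big)$, and $W_i=0$ otherwise.
>
> **Output:** $A_i+W_i$.

**Theorem 3.** There are universal constants $c,C>0$ such that the following holds for all $n,m\ge1$, $\epsilon\le1$ and $\delta<\epsilon^2/4$. Put
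$$R=\frac{n\mu}{\epsilon}\Big(\sqrt m+\ln\frac1\delta\Big).$$

i) **(Necessity)** Suppose that a private protocol outputs a matrix $U$ with $U\succeq A$ almost surely on every input. Then
$$\sup_{A_1,\dots,A_n}\mathbb E\,\tau(U-A)\ge cR.$$

ii) **(Margin)** Suppose that a private protocol satisfies $\|\Omega\|\le r$ almost surely on every input, or that on every input it satisfies $\mathbb E\Omega=0$ and $\Omega\succeq-rI$ almost surely. Then $r\ge cR/2$.

iii) **(Attainability)** Algorithm 1 is private and has zero-mean noise, and $\|\Omega\|\le CR$ surely.

**Remark 3.** Suppose that $CR\le d\lambda$ with $d<1$. Perturb the $A_i$ by Algorithm 1, and perturb the $B_i$ by independent $\mathcal N(0,\sigma_B^2I)$ noises with sum $\Omega_B$, as in [1]. The perturbed problem is then always strongly convex, and its minimizer satisfies
$$\hat x-x^*=-(A+\Omega)^{-1}(\Omega x^*+\Omega_B).$$
The noises are independent and centered, and $\mathbb E\|W_ix\|^2\le\mathbb E\|V_ix\|^2=2m\mu^2\|x\|^2/\epsilon^2$. Hence
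$$\mathbb E\|\hat x-x^*\|^2\le\frac{nm\,\big(2\mu^2\|x^*\|^2/\epsilon^2+\sigma_B^2\big)}{(1-d)^2\lambda^2}.$$

## V. Case Studies

We evaluate the results analytically for the noise of [1]. Its least permitted truncation level is
$$\bar\gamma=\frac\mu\epsilon\ln\Big(1+\frac{e^\epsilon-1}{2\delta}\Big),$$
and its variance is $\sigma_\gamma^2\le2\mu^2/\epsilon^2$.

*High probability.* By (6) in the Appendix, a margin of $(2+o(1))\sigma_\gamma\sqrt{nm}$ suffices for this noise. For $\epsilon=\mu=1$ and $\delta=10^{-5}$ this is about $2.83\sqrt{nm}$, whereas [1] assumes about $11.4\sqrt n\,m$. By Theorems 1 and 2, any further gain is asymptotically at most the scalar factor $\sigma_\gamma/\sqrt v$.

That factor tends to one as $\epsilon\to0$ and $\delta/\epsilon\to0$, in line with [5]. Indeed, iterating Definition 3 gives $\mathbb P(|Z-\mathbb EZ|\ge k\mu)\ge e^{-k\epsilon}-2\delta/\epsilon$ for integers $k\ge1$, so $v\ge(2-o(1))\mu^2/\epsilon^2$. In this regime the noise of [1] is asymptotically optimal for the spectral error.

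*Probability one.* The proof of [1, Theorem 1] uses the bound $\|\Omega\|<\sqrt n\,m\bar\gamma$. All noise entries can be close to $-\bar\gamma$ simultaneously, so the essential supremum of $-\lambda_{\min}(\Omega)$ is in fact $nm\bar\gamma$.

For a concrete failure, take $m=1$, $A=\lambda$ and $\bar\gamma=d\lambda/\sqrt n$ as prescribed there, with $n>d^{-2}$. The density of $A+\Omega$ is continuous and positive near zero. The perturbed problem is therefore nonconvex with positive probability, and $-\hat B/\hat A$ has infinite second moment. The privacy statement of that theorem is unaffected.

Theorem 3 shows that the factor $n$ is unavoidable. It also shows that the corrected margin, of order $nm\ln(1/\delta)\mu/\epsilon$, can be reduced to order $R$ and no further.

## VI. Conclusion

For independent ridge-free perturbations in large networks and high dimension, convexity with high probability has the threshold $2\sqrt{nmv}$. Public interaction does not improve the corresponding spectral error. For $\epsilon\le1$ and $\delta<\epsilon^2/4$, almost-sure convexity under zero-mean additive noise needs a margin of order $n\mu(\sqrt m+\ln(1/\delta))/\epsilon$. We have not determined the sharp constant for bounded $n$, or the sharp constant in Theorem 3.

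## Appendix

### A. The inputs conditioned on the transcript

All lower bounds use the random input
$$A_i=(mK+1)I+\Xi_i,\tag{2}$$
where all entries of $\Xi_1,\dots,\Xi_n\in\mathbb S^m$ are independent and uniform on $[-K,K]$. Every $A_i$ is positive definite. For large $K$, put $\delta_K=\delta+\mu/(2K)$ and $v_K=v(\epsilon,\delta_K)$.

**Lemma 1.** Run a private protocol on the input (2).

a) The $A_i$ are conditionally independent given $T$.

b) If $g$ is a real measurable function of $T$ and of the input entries other than $(A_i)_e$, then $(A_i)_e-g$ and its negative are $(\epsilon,\delta_K)$-admissible.

c) Let $u_{i,e}(T)$ be the largest $u$ with $\operatorname{Cov}(A_i\mid T)\succeq u\Pi_e$. Then $0\le u_{i,e}\le K^2$ and $\mathbb Eu_{i,e}\ge v_K$.

d) $v_K\to v$ as $K\to\infty$.

*Proof.* a) The pairs consisting of an agent's input and private randomness are initially independent. Given the past, a new message is a function of one pair, so conditioning on it preserves the product form. For an infinite transcript, pass to the limit by martingale convergence.

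b) Fix all other entries and write $a=(A_i)_e$. Except on a set of values $a$ of probability at most $\mu/(2K)$, the point $a+t$ lies in the same interval of length $2K$. For these values, privacy gives
$$\mathbb P_a(a+t-g\in E)\le e^\epsilon\,\mathbb P_{a+t}(a+t-g\in E)+\delta .$$
Integrate over $a$, change variables on the right, and average over the other entries. Negation preserves admissibility.

c) The number $u_{i,e}$ is the minimum of $z^\top\operatorname{Cov}(A_i\mid T)z$ over vectors with $z_e=1$. It is thus the conditional mean-square error of the best affine predictor of $(A_i)_e$ from the other entries of $A_i$. The coefficients of this predictor can be chosen measurably in $T$, so b) gives $\mathbb Eu_{i,e}\ge v_K$. Also $u_{i,e}\le\operatorname{Var}((A_i)_e\mid T)\le K^2$.

d) Clearly $v_K\le v$. Choose centered $(\epsilon,\delta_K)$-admissible variables of variance at most $v_K+1/K$. They are tight. A weak limit point $Z$ satisfies $\mathbb Eh(Z+t)\le e^\epsilon\mathbb Eh(Z)+\delta$ for all continuous $h:\mathbb R\to[0,1]$, and so it is $(\epsilon,\delta)$-admissible. Its variance is at most $\lim_Kv_K$. ∎

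### B. Comparison with independent Gaussian entries

Call $f$ a *test function* if it is smooth and convex and $f''$ has compact support. Let $F$ be either of the functionals
$$F(X)=\tau(f(X))\qquad\text{or}\qquad F(X)=\tau(f(X^\circ)).$$
Both are convex and invariant under orthogonal conjugation. For nonnegative numbers $s=(s_e)$ indexed by the off-diagonal positions, let $\Gamma(s)\in\mathbb S^m$ have zero diagonal and independent $\mathcal N(0,s_e/m)$ entries.

**Lemma 2.** Let $Z_1,\dots,Z_n\in\mathbb S^m$ be independent, centered and bounded, and let $X=\sum_iZ_i$. Suppose that $m\operatorname{Cov}(X)\succeq u_e\Pi_e$, with $u_e\ge0$, for every off-diagonal $e$. For $L>0$ put
$$s_e=\frac{Lu_e}{L+u_e},\qquad\psi=\inf_{D\ {\rm diagonal}}\mathbb EF(D+\Gamma(s)),\qquad\Lambda=\sum_i\big(\mathbb E|Z_i|_4^4\big)^{3/4}.$$
Then, for every fixed $D_0\in\mathbb S^m$ and $\eta>0$,
$$\mathbb P\big(F(D_0+X)\le\psi-2\eta\big)\le C_{f,\eta}\,(\Lambda+L/m^2).$$

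*Proof.* We may assume $\psi>-\infty$.

*Step 1: Gaussian replacement.* We first show that, for $j=1,2,3$ and all $Y,H\in\mathbb S^m$,
$$\Big|\frac{d^j}{dt^j}F(Y+tH)\Big|\le C_f|H|_4^j.\tag{3}$$
For the first functional, the first derivative is $\tau(f'(Y+tH)H)$, and $f'$ is bounded. Write $f''(x)=\int e^{i\xi x}w(\xi)\,d\xi$ with $w$ a Schwartz function. Then
$$f'(x)=f'(0)+\int\frac{e^{i\xi x}-1}{i\xi}\,w(\xi)\,d\xi.$$
By Duhamel's formula, the $k$-th derivative of $e^{i\xi(Y+tH)}$ is $(i\xi)^k$ times an average of products of $k$ copies of $H$ with unitary matrices. For $j=2,3$, Hölder's inequality therefore bounds the left side of (3) by $|H|_j^j\int|\xi|^{j-2}|w(\xi)|\,d\xi$. Finally, $|H|_j\le|H|_4$. For the second functional, use also $|H^\circ|_4\le2|H|_4$.

Let $G_i$ be independent centered Gaussian matrices with the covariances of the $Z_i$, and let $G=\sum_iG_i$. If $Z_i'$ is an independent copy of $Z_i$, Wick's formula and Hölder's inequality give
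$$\mathbb E\tau(G_i^4)=2\,\mathbb E\tau\big(Z_i^2(Z_i')^2\big)+\mathbb E\tau(Z_iZ_i'Z_iZ_i')\le3\,\mathbb E\tau(Z_i^4).$$

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ below $\psi-2\eta$ and $0$ above $\psi-\eta$, with derivative bounds depending only on $\eta$. By (3), the third derivative of $\chi\circ F$ in direction $H$ is at most $C_{f,\eta}|H|_4^3$ in absolute value.

Now replace the $Z_i$ by the $G_i$ one at a time. The Taylor terms of order at most two have equal expectations, so
$$\mathbb P\big(F(D_0+X)\le\psi-2\eta\big)\le\mathbb P\big(F(D_0+G)\le\psi-\eta\big)+C_{f,\eta}\Lambda.\tag{4}$$

*Step 2: Concentration.* Put $\Sigma=m\operatorname{Cov}(X)$, $\phi(x)=\sqrt{Lx/(L+x)}$ and $M=\phi(\Sigma)$. Then $M^2\preceq\Sigma$ and $M^2\preceq LI$. The function $\phi$ is operator monotone and $\phi(0)=0$. Hence $M\succeq\phi(u_e)\Pi_e$, and in particular
$$M_{ee}\ge\sqrt{s_e}.$$

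Since $M^2\preceq\Sigma$, we can write $D_0+G=D+Mg/\sqrt m$ in law, where $g$ is a standard Gaussian vector independent of the random matrix $D$. Condition on $D$. The functional $F$ is $\|f'\|_\infty/\sqrt m$-Lipschitz in the Frobenius norm, which is at most $\sqrt2$ times the Euclidean norm of the entry vector. The Gaussian Poincaré inequality gives
$$\operatorname{Var}F(D+Mg/\sqrt m)\le2\|f'\|_\infty^2L/m^2.$$

*Step 3: Sign averaging.* Conjugation by $\operatorname{diag}(\varsigma)$, with $\varsigma\in\{\pm1\}^m$, acts on entry vectors as the diagonal orthogonal matrix $Q$ with entries $\varsigma_p\varsigma_q$. By invariance of $F$ and of the law of $g$,
$$\mathbb EF(D+Mg/\sqrt m)=\mathbb EF(QD+QMQg/\sqrt m).$$
Average over uniform $\varsigma$. By convexity, this expectation is at least $\mathbb EF(\bar D+\bar Mg/\sqrt m)$, where $\bar D$ is the diagonal part of $D$ and $\bar M=\mathbb E_\varsigma QMQ$.

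We have $\bar M_{ee}=M_{ee}$. Moreover, $\bar M_{ee'}=0$ unless $e=e'$ or both positions are diagonal. The off-diagonal entries of $\bar Mg$ are thus independent of each other and of the diagonal, and they have variances $M_{ee}^2\ge s_e$.

It follows that $\bar Mg/\sqrt m$ is distributed as $\Gamma(s)$ plus an independent centered matrix. A second application of Jensen's inequality gives
$$\mathbb EF(D+Mg/\sqrt m)\ge\mathbb EF(\bar D+\Gamma(s))\ge\psi.$$
Chebyshev's inequality, Step 2 and (4) complete the proof. ∎

We apply Lemma 2 conditionally on $T$, with
$$Z_i=\frac{\mathbb E[A_i\mid T]-A_i}{\sqrt{nm}},\qquad D_0=\frac{\hat A-\mathbb E[A\mid T]}{\sqrt{nm}},\qquad u_e=\frac1n\sum_iu_{i,e}.$$
Its hypotheses hold by Lemma 1, and $D_0+X=\Omega/\sqrt{nm}$.

Counting closed walks of length four gives $\mathbb E|\Xi_i|_4^4\le2K^4m^2$. Conditional Jensen then gives $\mathbb E|Z_i|_4^4\le32K^4/n^2$, and so $\mathbb E\Lambda\le CK^3/\sqrt n$. Therefore, for every private protocol,
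$$\mathbb P\Big(F\big(\Omega/\sqrt{nm}\big)\le\psi(T)-2\eta\Big)\le C_{f,\eta}\Big(\frac{K^3}{\sqrt n}+\frac L{m^2}\Big).\tag{5}$$

### C. Proof of Theorem 1

By rescaling $\mu$, assume $v=1$.

*i).* We may assume that $f$ is a test function. Indeed, replace $f$ outside $[-2,2]$ by supporting lines, mollify, and subtract a small constant. This gives a test function that lies below $f$ and is arbitrarily close to it on $[-2,2]$.

Take $F(X)=\tau(f(X^\circ))$. The law of $\Omega$ does not depend on the input, so we may use the input (2).

Average over permutation matrices as in Step 3. This replaces a diagonal $D$ by $\tau(D)I$, which does not affect $F$. It also replaces each $\sqrt{s_e}$ by the average $a(T)$ of these numbers. Hence
$$\psi(T)\ge\mathbb E_\Gamma F\big(a(T)\,\Gamma(\mathbf 1)\big).$$
As a function of $a$, the right side is even and convex, so it is nondecreasing for $a\ge0$.

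For an independent perturbation, $u_{i,e}$ depends only on $A_i+W_i$. These variables are independent over $i$, so Lemma 1c) gives $\mathbb E(v_K-u_e)_+\le K^2/\sqrt n$. Since $\phi(v_K)-\phi(u)\le\sqrt{(v_K-u)_+}$, we obtain
$$\mathbb E\big(\phi(v_K)-a(T)\big)_+\le Kn^{-1/4}.$$

Given $b\in(0,1)$, use Lemma 1d) to fix $K$ and $L$ with $\phi(v_K)>b$. Then $a(T)\ge b$ with probability tending to one. By Wigner's theorem,
$$\mathbb EF(b\Gamma(\mathbf 1))\to\int f(bx)\,d\rho_{\rm sc}(x).$$
Take $b$ close to $1$ and apply (5) with tolerance $\eta/4$.

*ii).* The convex function $f(x)=(-x-2+\eta)_+$ has a positive semicircle integral. Apply i) with a tolerance smaller than this integral. With probability tending to one, $\Omega^\circ/\sqrt{nm}$ then has an eigenvalue below $-2+\eta$. The second assertion follows from the first, applied with $\eta/2$.

*iii).* We use the following immediate fact: changing a noise law by $\beta$ in total variation increases $\delta$ by at most $(1+e^\epsilon)\beta$.

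Take a centered admissible variable of nearly optimal variance, and multiply it by a random sign. Mix its law, with a small weight $\alpha$, with the Laplacian law of scale $\mu/\epsilon$. The mixture is $(\epsilon,(1-\alpha)\delta)$-admissible. Now replace all sufficiently large values by zero. The result is bounded, symmetric and admissible, and its variance $\sigma^2$ is arbitrarily close to $1$. Independent entries with this law form a private, ridge-free perturbation.

We use [18, Corollary 3.12]. Suppose that $Y\in\mathbb S^m$ has independent, symmetrically distributed entries that are bounded by $M_0$ and have variance at most $\sigma^2$. Then, for $0<\vartheta\le1/2$ and $t\ge0$,
$$\mathbb P\big(\|Y\|\ge2(1+\vartheta)\sigma\sqrt m+t\big)\le m\,e^{-t^2/(C_\vartheta M_0^2)}.$$

By Hoeffding's inequality, all entries of $\Omega/\sqrt n$ are at most $m^{1/4}$ in absolute value, except with probability $2m^2e^{-c\sqrt m}$. Set the larger entries to zero and apply the cited bound with $t=\vartheta\sigma\sqrt m$. For any fixed bounded symmetric entry law of variance $\sigma^2>0$, this gives
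$$\mathbb P\big(\|\Omega\|>(2+3\vartheta)\sigma\sqrt{nm}\big)\le3m^2e^{-c\sqrt m},\tag{6}$$
where $c>0$ depends only on the law and on $\vartheta$. Since $\mathbb E\|\Omega\|_F^4=O(n^2m^4)$, the Cauchy–Schwarz inequality shows that the exceptional event contributes $o(nm)$ to $\mathbb E\|\Omega\|^2$. ∎

### D. Proof of Theorem 2

The upper bound is Theorem 1iii). For the lower bound, again let $v=1$. Fix $K$ and $L$, and run an arbitrary sequence of private protocols on the input (2).

Extend $s$ to a symmetric matrix with zero diagonal, and put $\bar s=m^{-2}\sum_{p,q}s_{pq}\in[0,L]$. Since $u_e\le K^2$, Lemma 1c) gives
$$\mathbb E\bar s\ge\Big(1-\frac1m\Big)\frac{Lv_K}{L+K^2}.\tag{7}$$

*Claim.* For fixed $b>0$ and $\theta\in(0,1)$,
$$\mathbb P\big(\|\Omega\|\le2\theta\sqrt{nmb}\ \text{ and }\ \bar s\ge b\big)\to0.$$

To prove the claim, choose an even test function $f$ that vanishes on $[-2\theta\sqrt b,2\theta\sqrt b]$ and is positive elsewhere. Let $F(X)=\tau(f(X))$. Symmetry and convexity give
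$$\mathbb EF(D+\Gamma(s))=\mathbb EF(-D+\Gamma(s))\ge\mathbb EF(\Gamma(s)).$$
Thus $\psi=\mathbb Ef(\zeta)$, where $\zeta$ is a uniformly chosen eigenvalue of $\Gamma(s)$ and $s$ is held fixed.

Expand $\mathbb E\zeta^{2k}$ by Wick's formula, using
$$\mathbb E\,\Gamma_{pq}\Gamma_{p'q'}=\frac{s_{pq}}m\big(\mathbf 1_{p=q',\,q=p'}+\mathbf 1_{p=p',\,q=q'}\big).$$
All terms are nonnegative. Keep only the noncrossing pairings and, for each pair, only the first indicator. This leaves one term
$$m^{-(k+1)}\sum_{h:V(\mathcal T)\to\{1,\dots,m\}}\ \prod_{xy\in E(\mathcal T)}s_{h(x)h(y)}$$
for each rooted plane tree $\mathcal T$ with $k$ edges. The number of these trees is the Catalan number $\mathrm{Cat}_k$. Sidorenko's inequality for trees [17] states that, for any symmetric nonnegative $s$, each such term is at least $\bar s^k$.

Conversely, each of the $2^k(2k-1)!!$ terms in the full expansion has at most $k+1$ free indices, because it is indexed by a connected graph with $k$ edges. Hence
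$$\mathrm{Cat}_k\,\bar s^k\le\mathbb E\zeta^{2k}\le(2k-1)!!\,(2L)^k.$$

Since $\mathrm{Cat}_k^{1/k}\to4$, we can fix $k$ with $\mathrm{Cat}_k\ge2(1+\theta)^{2k}$. If $\bar s\ge b$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|\zeta|\ge(1+\theta)\sqrt b\big)\ge\frac{(\mathbb E\zeta^{2k})^2}{4\,\mathbb E\zeta^{4k}}\ge c(b,\theta,L)>0.$$
As $1+\theta>2\theta$, it follows that $\psi\ge c'>0$ on the event $\{\bar s\ge b\}$, with $c'$ independent of $n$ and $m$. On the other hand, $\|\Omega\|\le2\theta\sqrt{nmb}$ implies $F(\Omega/\sqrt{nm})=0$. The claim follows from (5) with $\eta=c'/2$.

By the claim and dominated convergence,
$$\frac{\mathbb E\|\Omega\|^2}{4\theta^2nm}\ge\int_0^L\mathbb P\big(\|\Omega\|>2\theta\sqrt{nmb}\big)\,db\ge\mathbb E\bar s-o(1).$$
Insert (7) and take the lower limit as $n,m\to\infty$. Then let $L\to\infty$, $K\to\infty$ and $\theta\to1$, in this order. The worst input is at least as bad as the random one, so the first assertion follows.

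For the second assertion, fix $b,\theta<1$ with $2\theta\sqrt b\ge2-\eta$. Choose $K$ and $L$ so that the limit of the right side of (7) exceeds $b$. Then $\mathbb P(\bar s\ge b)\ge(\mathbb E\bar s-b)/L$ stays bounded away from zero, and the claim applies. ∎

### E. Proof of Theorem 3

We use a consequence of Latała's theorem [19]: if $Y\in\mathbb S^m$ has independent centered entries with fourth moments at most $b^4$, then $\mathbb E\|Y\|\le Cb\sqrt m$.

*i).* Use the input (2), with $K$ so large that $\delta_K\le\min\{2\delta,\epsilon^2/4\}$. Every $(\epsilon,\delta_K)$-admissible $Z$ has the following two properties.

**(P1)** $\mathbb P\big(|Z|\ge\mu/(4\epsilon)\big)\ge1/4$.

By (1), each half-open interval of length $\mu$ has probability at most $\epsilon/2+\delta_K\le3\epsilon/4$. For $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, the interval $(-k\mu/2,k\mu/2]$ therefore has probability at most $3/4$.

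**(P2)** If $Z\ge0$ almost surely, then $\mathbb EZ\ge\mu\ln(1/\delta)/(16\epsilon)$.

The numbers $q_k=\mathbb P(Z<k\mu)$ satisfy $q_0=0$ and $q_k\le e^\epsilon q_{k-1}+\delta_K$. Hence $q_k\le\delta_K(e^{k\epsilon}-1)/\epsilon$. Put $\ell=\ln(1+\epsilon/(2\delta_K))>1$ and $k=\lfloor\ell/\epsilon\rfloor$. Then $q_k\le1/2$, so $\mathbb EZ\ge k\mu/2\ge\mu\ell/(4\epsilon)$. Finally, $\ell\ge\frac12\ln(1/\delta_K)\ge\frac14\ln(1/\delta)$.

Let $\mathcal K_i(T)$ be the compact support of the conditional law of $A_i$. By Lemma 1a), the joint conditional support is the product of these sets. The positive semidefinite cone is closed, so for almost every $T$,
$$U\succeq X_1+\dots+X_n\qquad\text{for all }X_i\in\mathcal K_i(T).$$

*The logarithmic term.* Let $b_{i,p}(T)=\max_{X\in\mathcal K_i}X_{pp}$. Then $U_{pp}\ge\sum_ib_{i,p}$. Each variable $b_{i,p}-(A_i)_{pp}$ is nonnegative, and it is admissible by Lemma 1b). By (P2),
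$$\mathbb E\,\tau(U-A)\ge\frac{n\mu\ln(1/\delta)}{16\epsilon}.$$
This settles the case $m=1$, since $\ln(1/\delta)>1$.

*The dimensional term.* Let $m\ge2$ and fix $T$. Put
$$b_i=\max_{X\in\mathcal K_i}\operatorname{tr}X,\qquad t_i=\mathbb E[b_i-\operatorname{tr}A_i\mid T],\qquad\mathcal K_i'=\{X\in\mathcal K_i:\ b_i-\operatorname{tr}X\le8t_i\}.$$
Markov's inequality gives $\mathbb P(A_i\in\mathcal K_i'\mid T)\ge7/8$. Define
$$y(T)=\mathbb E[\operatorname{tr}(U-A)\mid T]=\Big(\operatorname{tr}U-\sum_ib_i\Big)+\sum_it_i .$$
The bracket is nonnegative. So for all $X_i\in\mathcal K_i'$, the matrix $U-\sum_iX_i$ is positive semidefinite and has trace at most $8y(T)$.

Let $S\in\mathbb S^m$ have zero diagonal and independent uniform signs elsewhere, and put
$$w_i(T)=\mathbb E_S\max_{X\in\mathcal K_i'}\operatorname{tr}(SX).$$
The $n$ maxima can be attained simultaneously, and $\mathbb E_S\operatorname{tr}(SU)=0$. Therefore
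$$\sum_iw_i(T)\le8y(T)\,\mathbb E\|S\|\le C\sqrt m\,y(T).$$

To bound $w_i$ from below, we use a sign version of the Knothe–Rosenblatt coupling. Draw $X$ from the law of $A_i$ given $T$ and the event $A_i\in\mathcal K_i'$. Order the off-diagonal positions, and let $g_e$ be the smallest conditional median of $X_e$ given the earlier entries.

Set $S_e=\operatorname{sign}(X_e-g_e)$, breaking ties with fresh randomness so that $S_e$ is conditionally uniform. Each sign is then uniform given all earlier entries and signs. Hence the signs are i.i.d. uniform and $\mathbb E[S_eg_e]=0$. It follows that
$$w_i(T)\ge\mathbb E\operatorname{tr}(SX)=2\sum_e\mathbb E|X_e-g_e|\ge2\sum_e\mathbb E\big[\,|(A_i)_e-g_e|\,\mathbf 1_{A_i\in\mathcal K_i'}\mid T\big].$$

The median $g_e$ can be taken to be a measurable function of $T$ and the earlier entries. Average over $T$, and apply Lemma 1b) and (P1). Each expectation in the last sum then contributes at least
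$$\frac\mu{4\epsilon}\Big(\frac14-\frac18\Big)=\frac{\mu}{32\epsilon}.$$
Thus $nm(m-1)\mu/(32\epsilon)\le C\sqrt m\,\mathbb Ey$, which gives $\mathbb E\tau(U-A)\ge c\,n\mu\sqrt m/\epsilon$. Averaging this bound with the logarithmic one proves i).

*ii).* In both cases $U=\hat A+rI$ satisfies $U\succeq A$ almost surely and $\mathbb E\tau(U-A)\le2r$. Apply i).

*iii).* Put $b=\mu/\epsilon$. By [19], $\mathbb E\|V_i\|\le Cb\sqrt m$. Under a product of Laplacian laws of scale $b$, every $1$-Lipschitz function $h$ satisfies $\mathbb P(h>\mathbb Eh+Cb(1+t))\le e^{-t}$ [20]. The spectral norm is $\sqrt2$-Lipschitz in the entries. Hence, for a universal constant $C_0$,
$$\mathbb P\big(\|V_i\|>C_0b(\sqrt m+t)\big)\le e^{-t},\qquad t\ge0.\tag{8}$$

The noise $V_i$ is $(\epsilon,0)$-private, and by (8) trimming changes its law by at most $\delta/4$ in total variation. Since $(1+e^\epsilon)\delta/4\le\delta$, the noise $W_i$ is $(\epsilon,\delta)$-private. It is symmetrically distributed and bounded, so it has mean zero. The triangle inequality gives $\|\Omega\|\le CR$. ∎
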